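\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\emptyword}{\varepsilon}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Optimal pushdown compression of normal sequences]
{Real-time deterministic pushdown automata can nearly halve some normal
sequences but can halve none}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine how well real-time deterministic pushdown transducers that
  are one-to-one on infinite sequences can compress normal sequences. Over
  any alphabet with at least two symbols, the infimum of the compression
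  ratios is~$1/2$ and it is never attained. With a fixed number of states
  (at least~$17$), $s$~stack symbols and at most two symbols pushed at a
  time, the infimum is $1/2+2^{-2^{\Theta(s)}}$. We also construct one
  number that is normal to all bases and whose expansion in each base is
  compressed with ratios arbitrarily close to~$1/2$.
\end{abstract}

\maketitle

\section{Introduction}

A sequence over $k$ digits is normal if each word of length~$\ell$ occurs in
it with frequency~$k^{-\ell}$. A real number is absolutely normal if its
expansions in all integer bases are normal. Both notions go back to
Borel~\cite{Borel09}, who showed that almost every number is absolutely
normal.

Normal sequences are exactly those that no one-to-one finite transducer can
compress \cite{SchnorrStimm72,Dai04,BecherHeiber13}. Compression is measured
here by the $\liminf$ of the output length divided by the input length, and
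a sequence is compressed when this ratio is below~$1$. Normal sequences
remain incompressible when the transducer is given non-determinism and a
counter~\cite{BecherCartonHeiber15}, or a two-way
head~\cite{CartonHeiber15}. A stack changes the picture. Answering a
question of~\cite{BecherCartonHeiber15}, Carton and
Perifel~\cite{CartonPerifel24} gave a deterministic pushdown transducer that
compresses a normal sequence over $k\ge7$ digits. The bound they prove on
the ratio decreases to~$5/6$ as $k$ grows, and their experiments indicate
that the true ratio of their example tends to~$3/4$.

The factor~$1/2$ appears in earlier work on sequences that need not be
normal, because a stack makes the second half of a palindrome predictable.
Doty and Nichols~\cite{DotyNichols07} built sequences whose pushdown
dimension is at most half their finite-state dimension. Albert, Mayordomo,
Moser and Perifel~\cite{AMMP08} built sequences with optimal pushdown ratio
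at most~$1/2$ which the Lempel-Ziv algorithm hardly compresses. Cifuentes,
Figueira, Bendersky and Moroni~\cite{CFBM26} recently gave a sequence on
which a stack halves the rate of prediction errors.

In a normal sequence, no marker can be reserved for the middle of a
palindrome: every marker also occurs by accident, with positive frequency.
We show that these false alarms always have a cost, and we find its order of
magnitude. As in~\cite{CartonPerifel24}, compressors work in real time, that
is, each transition reads one input symbol.

\begin{thm}\label{thm:gap}
  Fix an alphabet with at least two symbols. The compression ratios of
  real-time deterministic one-to-one pushdown transducers on normal
  sequences have infimum~$1/2$, and this infimum is not attained. For fixed
  $q\ge17$, the infimum over those transducers that have at most $q$ states
  and $s$ stack symbols, and push at most two symbols at a time, is
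  \[
    \frac12+2^{-2^{\Theta(s)}}\qquad\text{as } s\to\infty .
  \]
\end{thm}

One might hope to recover incompressibility by asking for normality in all
bases. The second theorem shows that this does not help in any base.

\begin{thm}\label{thm:absolute}
  There is an absolutely normal number~$\xi$ such that, for each base
  $k\ge2$ and each $\rho>1/2$, some real-time deterministic one-to-one
  pushdown transducer compresses the expansion of~$\xi$ in base~$k$ with
  ratio less than~$\rho$.
\end{thm}

\begin{table}[ht]
  \centering
  \begin{tabular}{|l|c|c|}\hline
    & \cite{CartonPerifel24} & This paper \\ \hline
    Bases & $k\ge7$ & $k\ge2$ \\ \hline
    Ratio proved & tends to $5/6$ as $k\to\infty$
                 & tends to $1/2$ for each $k$ \\ \hline
    Optimal excess over $1/2$ & --
                 & \rule{0pt}{14pt}$2^{-2^{\Theta(s)}}$ (fixed $q\ge17$) \\ \hline
    Compressed number & one for each base & one for all bases \\ \hline
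  \end{tabular}
  \medskip
  \caption{Real-time deterministic pushdown compression of normal
  sequences.}\label{tbl:summary}
\end{table}

Table~\ref{tbl:summary} compares these results with those
of~\cite{CartonPerifel24}. Explicit bounds are stated in
Propositions~\ref{pro:upper} and~\ref{pro:lower} for
Theorem~\ref{thm:gap}, and in Proposition~\ref{pro:absolute} for
Theorem~\ref{thm:absolute}.

\section{Precise statement}

We keep the notation and the model of~\cite{CartonPerifel24}. Throughout,
$A=\{0,\dots,k-1\}$ with $k\ge2$. We write $\#E$ for the size of a set,
$\emptyword$ for the empty word, and $|w|$ and $\widetilde w$ for the length
and the reverse of a word~$w$. Positions start at~$1$, and $w[i{:}j]$ is the
factor $w[i]\cdots w[j]$. A sequence $x$ over~$A$ is \emph{normal} if each
word~$w$ has $(k^{-|w|}+o(1))n$ occurrences in $x[1{:}n]$.

A \emph{transducer} has a finite state set~$Q$, a stack alphabet~$Z$, an
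output alphabet~$B$ with $\#B\ge2$, and transitions
$p,z\trans{a|v}p',h$. Such a transition applies in state~$p$ when $z$ is on
top of the stack. It reads $a\in A$, writes $v\in B^*$, replaces $z$ by
$h\in Z^*$ and enters state~$p'$. All our transducers are
\emph{deterministic}: there is at most one transition for each $(p,z,a)$.
A \emph{configuration} $\tuple{p,h}$ consists of a state and a stack content,
written with its top on the right. A \emph{run} is a sequence of consecutive
steps between configurations. The starting configuration is
$\tuple{q_0,z_0}$ for a given state~$q_0$ and stack symbol~$z_0$.

The transducer~$\cT$ is \emph{one-to-one} if infinite runs from the starting
configuration with distinct inputs have distinct outputs. If $\cT$ has an
infinite run on~$x$, whose steps write $v_1,v_2,\dots$, its
\emph{compression ratio} on~$x$ is
\[
  \rho_\cT(x)=\liminf_{n\to\infty}\frac{|v_1\cdots v_n|\log\#B}{n\log k}.
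\]

A transducer is \emph{standard} if $|h|\le2$ in all its transitions. Any
transducer can be made standard without changing its outputs. The new stack
symbols are the symbols $[y]$ where $y$ is~$z_0$ or a non-empty prefix of a
pushed word. Each transition $p,z\trans{a|v}p',h$ is replaced by the
transitions $p,[yz]\trans{a|v}p',[y][h]$, where $[\emptyword]$ is omitted.

We now describe a standard transducer~$\cR_d$ with output alphabet~$A$, for
each $d\ge2$. Let $M=6\cdot2^d-4$. A \emph{block} is a word $aw$ where
$a\in A$ and $w$ ends with its first occurrence of~$0^M$. Informally,
$\cR_d$ copies blocks to the output and records them on the stack. On a rare
signal, it compares the input with the reverses of the recorded blocks, and
it writes a single symbol for each block that matches.

To count up to~$M$ with few symbols, $\cR_d$ walks around a complete binary
tree of depth~$d$. It uses a register $j\in\{0,1,2\}$ held in its state and
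the following stack symbols: the starting symbol~$\bot$; the symbols $(i,e)$
for $1\le i\le d$ and $e\in\{0,1\}$, which have \emph{depth}~$i$; and the
\emph{roots}, which have depth~$0$. The roots are $\sharp_a$ for $a\in A$,
and $[a,j]$ for $a\in A\setminus\{0\}$ and $j\in\{0,1,2\}$. The moves of the
walk act on the register and on the top symbol~$z$, of depth~$i$, as
follows.
\[
\begin{array}{ll@{\qquad}ll}
  \multicolumn{2}{c}{\text{Forward moves}} &
  \multicolumn{2}{c}{\text{Backward moves}}\\[2pt]
  j,z\to 0,\;z\,(i+1,j) & (j\le1,\ i<d) & 0,(i,e)\to e,\;\emptyword & \\
  j,z\to j+1,\;z & (j\le1,\ i=d) & j,z\to j-1,\;z & (j\ge1,\ i=d)\\
  2,(i,e)\to e+1,\;\emptyword & & j,z\to 2,\;z\,(i+1,j-1) & (j\ge1,\ i<d)
\end{array}
\]
Each forward move is undone by the backward move on the same line. The
number~$M_i$ of forward moves that take the register from $0$ to~$2$ at a
given symbol of depth~$i$ satisfies $M_d=2$ and $M_i=2M_{i+1}+4$. Hence a
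complete walk from a root has $M_0=M$ moves. Its last move is the one that
pops $(1,1)$. The transducer is made of three procedures.

\begin{itemize}
\item \textsc{Write} reads a block and copies it to the output. On the first
  symbol~$a$, it pushes~$\sharp_a$ and sets $j=0$. After that, it makes a
  forward move on each~$0$, and on each $a\ne0$ it pushes $[a,j]$ and sets
  $j=0$. It stops when a walk is completed. What it has added to the stack
  is the \emph{record} of the block.
\item \textsc{Test} reads $M+2$ symbols and copies them to the output. It
  counts them by pushing~$\sharp_0$, making a complete walk and
  popping~$\sharp_0$. It \emph{succeeds} if they are all equal to~$0$.
\item \textsc{Erase} starts with $j=2$ and removes the top record by undoing
  one step of \textsc{Write} for each symbol read. If $j=0$ and the top
  symbol is $[a,j']$, it \emph{expects}~$a$, pops and sets $j=j'$. If $j=0$
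  and the top symbol is~$\sharp_a$, it expects~$a$, pops and stops.
  Otherwise it expects~$0$ and makes a backward move. On the record of a
  block~$\beta$, it thus reads $|\beta|$ symbols while
  expecting~$\widetilde\beta$. Let $a_1\cdots a_m$ be the part of this input
  that starts at the first unexpected symbol, with $m=0$ if there is none.
  The output, written on the fly, is $1a_11a_2\cdots1a_m0$. The erasure is
  \emph{perfect} if $m=0$.
\end{itemize}

The transducer repeats \emph{rounds}. A round runs \textsc{Write} and then
\textsc{Test}. If the test succeeds, the round goes on with \textsc{Erase},
repeated until an erasure is imperfect or no record is left. The latter case
needs no extra step: on top symbol~$\bot$, the first state of \textsc{Erase}
acts as the first state of \textsc{Write}. The procedures \textsc{Write} and
\textsc{Test} each have an entry state, and \textsc{Test} and \textsc{Erase}
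each keep one bit besides~$j$. So $\cR_d$ has $4+7+6=17$ states and
$2d+4k-2$ stack symbols.

The transducer $\cR_d$ is one-to-one. Indeed, suppose that the input has
been recovered up to the start of a procedure, so that this procedure and
the stack are known. If it is \textsc{Write} or \textsc{Test}, the output is
a copy of the input until the procedure stops, or forever if it does not. If
it is \textsc{Erase}, the output gives $m$ and $a_1\cdots a_m$, and the
$|\beta|-m$ symbols before them are read off~$\widetilde\beta$.

\begin{prop}\label{pro:upper}
  For all $k\ge2$ and $d\ge2$, there is a normal sequence~$x$ over~$A$ such
  that $\rho_{\cR_d}(x)\le 1/2+2^{-2^d}$. This bound even holds for the
  $\limsup$.
\end{prop}

\begin{prop}\label{pro:lower}
  Let $\cT$ be a standard one-to-one transducer with $q$ states and $s$
  stack symbols. Let $G=q^2s$ and $K=(G+1)2^G$. Then
  $\rho_\cT(x)\ge1/2+k^{-7K}$ for every normal sequence~$x$ on which $\cT$
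  has an infinite run.
\end{prop}

Theorem~\ref{thm:gap} follows from these two propositions, by taking
$d=\lfloor(s-4k+2)/2\rfloor$ in the first one and because every transducer
can be made standard.

For Theorem~\ref{thm:absolute} we use a variant~$\cS_{k,m}$, for $m\ge1$, of
the transducer of Carton and Perifel. Its output alphabet is~$A$. It reads
its input by groups of $m$ symbols, seen as digits in base $b=k^m$. The
stack policy is theirs: a digit equal to the top of the stack pops it, and
any other digit is pushed. A push of~$a$ is reported by writing~$0a$. A
maximal series of pops is cut into packets of $b$ pops, followed by at most
one smaller packet. A packet of $j$ pops is reported by writing~$1$ and the
digit $j-1$. This is done at once if $j=b$, and just before the next push
otherwise. Every report has length $m+1$. No series of pops is infinite, so
the output determines all stack operations, and $\cS_{k,m}$ is one-to-one.

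\begin{prop}\label{pro:absolute}
  There is an absolutely normal number $\xi\in(0,1)$ whose expansion~$x_k$
  in base~$k$ satisfies, for all $k\ge2$ and $m\ge1$,
  \[
    \rho_{\cS_{k,m}}(x_k)\le\Bigl(1+\frac1m\Bigr)
    \Bigl(\frac12+\frac4{k^m}\Bigr).
  \]
\end{prop}

Some comments on the scope of these statements are in order.
Proposition~\ref{pro:lower} allows missing transitions and any output
alphabet, and it does not require a pushdown decompressor. We do not treat
transitions that read no input. The transducer~$\cR_d$ may stay silent for
arbitrarily long. So it is not lossless in the sense of~\cite{AMMP08}, where
a finite input must be determined by the output and the last state. In
Proposition~\ref{pro:absolute}, the bound is on the $\liminf$, and the
prefixes that achieve it depend on $k$ and~$m$.

\section{Proof}

The three propositions are proved in turn. The proofs are independent, and
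the notation introduced in each of them is local to it.

\subsection{The upper bound}

We build a random input for~$\cR_d$ in stages. Stage~$n$ has $n$ rounds and
starts with no record on the stack. We feed independent uniform symbols
until the $n$-th \textsc{Write} of the stage stops, which happens almost
surely. Let $u_n$ be the word fed in this way. Let $v_n$ be the
concatenation, from bottom to top, of the blocks then recorded on the stack.
We end the stage by feeding $0^{M+2}\widetilde v_n$. The test succeeds and
all records are perfectly erased. The whole input is
\[
  x=u_10^{M+2}\widetilde v_1\;u_20^{M+2}\widetilde v_2\;
    u_30^{M+2}\widetilde v_3\cdots.
\]
The blocks read by \textsc{Write} are independent, with law
$\pi(\beta)=k^{-|\beta|}$. False alarms destroy some records, but the next
lemma shows that they do not bias the others.

\begin{lem}\label{lem:uniform}
  Almost surely, both $u_1u_2u_3\cdots$ and $v_1v_2v_3\cdots$ are normal.
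\end{lem}
\begin{proof}
  By Borel's theorem, it suffices that both sequences have the uniform law.
  This is clear for the first one. We claim that after each \textsc{Write}
  of a stage, conditionally on the number of records, the recorded blocks
  are independent with law~$\pi$. This is true after the first one. Suppose
  it is true in some round, and condition on having $h$ records. The event
  that exactly $j$ records are erased in this round depends only on the top
  $j$ blocks and on fresh input symbols, because a record is always removed
  once it is examined. Conditionally on this event, the $h-j$ other blocks
  are therefore still independent with law~$\pi$. The next \textsc{Write}
  adds one more such block, and the claim follows.

  The stages are independent, so $v_1v_2\cdots$ is an infinite concatenation
  of independent blocks of law~$\pi$. A uniform sequence, cut into blocks,
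  is also such a concatenation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
  Let $\beta$ have law~$\pi$ and let $\Lambda$ be the mean of~$|\beta|$. The
  probability that $|\beta|\le t$ is at most $tk^{-M}$, so
  $\Lambda\ge k^M/2$. Looking for~$0^M$ in consecutive disjoint factors
  shows that $|\beta|\le1+MY$, where $Y$ is geometric with mean~$k^M$. So
  the mean of $|\beta|^2$ is at most $(2Mk^M)^2$. The asymptotic estimates
  below hold almost surely, by the strong law of large numbers.

  The first $n$ stages have $m=n(n+1)/2$ rounds. Their blocks have total
  length $W\sim\Lambda m$ and each of them is erased once. So these stages
  read $2W+(M+2)m$ symbols, which is equivalent to a constant times~$n^2$.
  It is thus enough to compute frequencies and ratios at the ends of stages.
  Up to an error~$O(n)$, the occurrences of a word~$w$ in the first $n$
  stages correspond to those of~$w$ in $u_1\cdots u_n$ and those
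  of~$\widetilde w$ in $v_1\cdots v_n$. By Lemma~\ref{lem:uniform}, $x$ is
  normal.

  Let $W'$ be the total length of the blocks erased imperfectly in these
  stages. The output has length at most $W+(M+3)m+2W'$. A round has at most
  one imperfect erasure, and only if its test succeeded on random symbols.
  So there are at most $(k^{-M-2}+o(1))m$ of them. The Cauchy--Schwarz
  inequality gives
  \[
    W'\le\bigl(k^{-M/2-1}\cdot2Mk^M+o(1)\bigr)m
      \le\bigl(Mk^{M/2}+o(1)\bigr)m .
  \]
  The input has length at least~$2W$, so the $\limsup$ of the ratio is at
  most
  \[
    \frac12+\frac{M+3+2Mk^{M/2}}{k^M}\le\frac12+3M\,2^{-M/2}
    =\frac12+12M\,2^{-3\cdot2^d}.
  \]
  It remains to observe that $12M\le4^{2^d}$ for $d\ge2$.
\end{proof}

\subsection{The lower bound}

Let $\cT$, $q$, $s$, $G$ and~$K$ be as in Proposition~\ref{pro:lower}. In
this subsection, the constants hidden in $O(\cdot)$ depend only on~$\cT$.

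The \emph{gain} of a run~$r$ with $|r|$ steps and output~$v$ is
$g(r)=|r|-|v|\log_k\#B$. Gains add up along a run, and $g(r)\le|r|$. The
\emph{height} of a configuration is the length of its stack. The \emph{head}
of $\tuple{p,hz}$ is the configuration $\tuple{p,z}$. For $y\in Z^*$, let
$yC$ be the configuration~$C$ with $y$ inserted below its stack. A run from
$C$ to~$C'$ is \emph{useful} if, for some~$y$, the configuration $yC$ is
reachable from the starting one and an infinite run starts from~$yC'$. This
property depends only on $C$ and~$C'$, and it passes to the parts of a run.

The plan is as follows. Whatever is gained by consulting the stack was read
earlier, while the stack was growing. We show that nothing is gained while
the stack grows, and that something is even lost for each pushed symbol that
can later be of use. We start with an analogue of the generalized Kraft
inequality of Ziv and Lempel~\cite{ZivLempel78}.

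\begin{lem}\label{lem:kraft}
  For every configuration~$C$ and every $\ell\ge0$, the sum of
  $k^{g(r)-\ell}$ over the useful runs~$r$ of length~$\ell$ from~$C$ is
  $O((\ell+1)^6)$.
\end{lem}
\begin{proof}
  Call a head \emph{persistent} if an infinite run starts from it. By
  K\"onig's lemma, there is $\ell_0\ge1$ such that each head from which a
  run of length~$\ell_0$ starts is persistent. Consider two useful runs with
  the same first configuration, length and output. If their last
  configurations are equal, or have the same persistent head, then the runs
  are equal. Indeed, they extend by a common past and a common future to two
  infinite runs from the starting configuration with the same output.

  Let $C=C_0,\dots,C_\ell$ be the configurations of a useful run, with
  heights $H_0,\dots,H_\ell$. Call a time~$t$ \emph{low} if $H_{t'}\ge H_t$
  whenever $t\le t'\le\ell$. Let $t_0$ be the first low time. All earlier
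  heights exceed~$H_{t_0}$, so the stack of~$C_{t_0}$ is that of~$C$ with at
  most $\ell$ symbols removed. There are thus at most $q(\ell+1)$
  possibilities for~$C_{t_0}$.

  Let $t_1$ be the last low time not exceeding $\ell-\ell_0$, or $t_1=t_0$
  if there is none. If $t_1>t_0$, the head of~$C_{t_1}$ is persistent. There
  are at most $\ell_0$ low times after~$t_1$. Since the height changes by at
  most one at each step, every integer in $(H_{t_1},H_\ell]$ is the height
  at one of them. So $H_\ell-H_{t_1}\le\ell_0$, and there are $O(1)$
  possibilities for~$C_\ell$ once $C_{t_1}$ is known.

  Cut the run at $t_0$ and~$t_1$. By the first paragraph, the three parts
  are successively determined by their lengths, their outputs, $C_{t_0}$,
  the head of~$C_{t_1}$ and the choice for~$C_\ell$. Hence each word~$v$ is
  the output of $O((\ell+1)^5)$ of the runs in the sum, and each of these
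  contributes $(\#B)^{-|v|}$. The result follows because $|v|=O(\ell)$.
\end{proof}

An \emph{excursion} is a run from a head to a configuration with empty
stack. Its \emph{type} is the pair made of this head and of its last state,
so there are at most $G$ types. A head is \emph{uneven} if two excursions
from it have the same type and different gains. It is \emph{even} otherwise.
The gains of excursions from even heads take finitely many values, so they
are~$O(1)$.

\begin{lem}\label{lem:short}
  From each uneven head, there are two excursions of length at most~$K$ with
  the same type and different gains.
\end{lem}
\begin{proof}
  An excursion consists of a transition followed by zero, one or two
  excursions, its \emph{children}, which remove the symbols it has pushed.
  It is thus a binary tree with one node for each step, in which any subtree
  can be replaced by another one of the same type. For each type that
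  occurs, fix a shortest excursion, called the \emph{reference}. No type is
  repeated along one of its branches, so its length is less than~$2^G$.

  Call an excursion \emph{deviant} if its gain differs from that of the
  reference of its type. Let $m(\tau)$ be the least length of a deviant
  excursion of type~$\tau$, when there is one. Take one of that length and
  replace its children by references. If the result is deviant, then
  $m(\tau)<2^{G+1}$. Otherwise one of the original children was deviant, and
  its type~$\tau'$ satisfies $m(\tau')<m(\tau)$. Replacing the corresponding
  reference by a shortest deviant excursion of type~$\tau'$ gives a deviant
  excursion, so $m(\tau)\le m(\tau')+2^G$. The chain $\tau,\tau',\dots$
  obtained by repeating this argument has at most $G$ terms. Hence
  $m(\tau)\le2^{G+1}+(G-1)2^G=K$.
\end{proof}

Let $\nu(r)$ be the number of steps of a run~$r$ that end in a configuration
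with an uneven head. The next lemma measures the cost of false alarms. Its
proof takes the square root of a supermartingale, as in Kakutani's work on
product measures~\cite{Kakutani48}. Set
\[
  \gamma=\frac{k^{-3K}}{128}\qquad\text{and}\qquad
  \eta=\frac{2\gamma}{K\ln k}.
\]

\begin{lem}\label{lem:loss}
  For every head~$X$ and every large enough integer~$L$, the sum of
  $k^{(g(r)+\eta\nu(r))/2-|r|}$ over the useful runs~$r$ from~$X$ of length
  at most~$L$ is at most~$L^{O(1)}$.
\end{lem}
\begin{proof}
  Let $\lambda=1-1/L$ and let $U$ be the set of last configurations of the
  useful runs from~$X$. For a configuration~$C$, let $F(C)$ be the sum of
  $\lambda^{|r|}k^{g(r)-|r|}$ over all runs~$r$ from~$C$ that end in~$U$.
  The empty run shows that $F\ge1$ on~$U$. A run from~$X$ that ends in~$U$
  is useful, so Lemma~\ref{lem:kraft} gives $F(X)=O(L^7)$.

  If $u\in A^*$ is the input of a run~$r$ from $X$ to some~$C$, let
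  $D(u)=\lambda^{|u|}k^{g(r)}F(C)$. Otherwise let $D(u)=0$. Splitting off
  the first step in the definition of $F(C)$ gives
  $D(u)\ge\frac1k\sum_{a\in A}D(ua)$. So $D$ is finite, and it is a
  supermartingale when the input is uniform. By concavity, so is~$\sqrt D$.
  We claim that if $u$ leads from~$X$ to a configuration with an uneven
  head, then
  \begin{equation}\label{eq:drop}
    k^{-K}\sum_{w\in A^K}\sqrt{D(uw)}\le(1-\gamma)\sqrt{D(u)}.
  \end{equation}

  We may assume that $D(u)>0$. Let $\phi(w)=\sqrt{D(uw)/D(u)}$ and
  $\delta=k^{-K}$. Let $r$ and~$r'$ be the excursions given by
  Lemma~\ref{lem:short}, with inputs $v$ and~$v'$ and with $g(r')>g(r)$. The
  number $\theta=k^{g(r')-g(r)}>1$ has the form $k^i(\#B)^j$ for integers
  $i$ and~$j$ with $|i|\le K$. So $\theta$ or $1/\theta$ is an integer
  multiple of~$\delta$, and in both cases $\theta\ge1+\delta$. The words
  $uv$ and~$uv'$ lead to the same configuration. For large~$L$ we get
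  \[
    \phi(v')\ge\sqrt{\lambda^K\theta}\;\phi(v)\ge(1+\delta/3)\,\phi(v).
  \]
  Therefore $|\phi-1|\ge\delta/8$ at one of the words $v$ and~$v'$. Let
  $\ell\le K$ be its length. The mean of $\phi^2$ over~$A^\ell$ is at
  most~$1$, and $2\phi=1+\phi^2-(\phi-1)^2$. So the mean of~$\phi$
  over~$A^\ell$ is at most $1-k^{-\ell}\delta^2/128\le1-\gamma$. Its mean
  over~$A^K$ is not larger, which proves~\eqref{eq:drop}.

  Now fix any $\ell\le L$. For $0\le i<K$ and $u\in A^\ell$, let $\nu_i(u)$
  count the times $t\equiv i\pmod K$ with $0\le t\le\ell-K$ such that
  $u[1{:}t]$ leads to a configuration with an uneven head. Condition
  successively at the times congruent to~$i$, using~\eqref{eq:drop} at those
  that are counted. This shows that the mean of
  $\sqrt{D(u)}\,e^{\gamma\nu_i(u)}$ over~$A^\ell$ is at most $\sqrt{F(X)}$.
  If $u$ is the input of a useful run~$r$, then
  $D(u)\ge\lambda^Lk^{g(r)}\ge k^{g(r)}/4$, and $\nu_i(u)\ge\nu(r)/K-1$ for
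  some~$i$. Since $e^{\gamma/K}=k^{\eta/2}$ and $e^\gamma\le2$, the runs of
  length~$\ell$ contribute at most $4K\sqrt{F(X)}$ to the sum of the lemma.
\end{proof}

Normality is used only through the following lemma. For a given~$L$, the
$i$-th \emph{window} is the interval of positions $[(i-1)L+1,iL]$.

\begin{lem}\label{lem:normal}
  Let $x$ be normal and $L\ge1$. The following holds for all large
  enough~$N$. If $\psi$ is a non-negative function on words such that
  $\sum_{|u|\le L}k^{-|u|}\psi(u)\le\Psi$, and if $u_i$ is a possibly empty
  factor of~$x$ lying in the $i$-th window, then
  $\prod_{i=1}^N\psi(u_i)\le(2L\Psi)^N$.
\end{lem}
\begin{proof}
  For $w\in A^L$, let $\psi^*(w)$ be the maximum of~$\psi$ on the factors
  of~$w$. Summing over the starting position of the factor shows that the
  mean of $\psi^*$ over~$A^L$ is at most~$L\Psi$. In a normal sequence, the
  windows that carry a given word of length~$L$ have
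  density~$k^{-L}$ (see~\cite{BecherCarton18}). So for large~$N$ each word
  is carried by at most $2Nk^{-L}$ of the first $N$ windows, and the mean of
  $\psi^*$ over these windows is at most~$2L\Psi$. The inequality between
  geometric and arithmetic means concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
  Let $C_0,C_1,\dots$ be the configurations of the run on~$x$, so that
  step~$t$ reads $x[t]$ and leads to~$C_t$. Call step~$t$ a \emph{push} if
  it increases the height. It then \emph{buries} the symbol just below the
  top of~$C_t$. Let $f(t)$ be the first later step that brings the height
  back to that of~$C_{t-1}$, or $f(t)=\infty$ if there is none. The
  intervals $[t,f(t)]$ are pairwise nested or disjoint. If $f(t)$ is finite,
  the steps $t+1,\dots,f(t)$ form an excursion from the head of~$C_t$. Here
  and below, we ignore the part of the stack that a run does not reach.

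  Fix a large~$L$, then a large~$N$, and let $n=NL$. \emph{Discard} the
  steps of each interval $[t,f(t)]\subseteq[1,n]$ that is not contained in
  one window and for which the head of~$C_t$ is even. The maximal such
  intervals are disjoint and each contains the end of a window. So there are
  at most $N$ of them, and their total gain is~$O(N)$. They meet each window
  in a prefix or a suffix, so the remaining steps of the $i$-th window form
  an interval~$J_i$, possibly empty. Let $\Gamma$ be the total gain on
  $J_1,\dots,J_N$. The gain of the first $n$ steps is $\Gamma+O(N)$.

  Let $J_i^+$ be the suffix of~$J_i$ that starts at the first push
  $t\in J_i$ with $f(t)\notin J_i$. It is empty if there is no such push.
  Let $S_i$ be the set of pushes~$t$ before~$J_i$ with $f(t)\in J_i$. Set
  \[
    P=\sum_{i=1}^N\#J_i^+\qquad\text{and}\qquad R=\sum_{i=1}^N\#S_i .
  \]
  A push $t\in S_i$ is not discarded, since $f(t)$ would then be discarded
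  too, by nesting. So it lies in~$J_j^+$ for some $j<i$, and the head
  of~$C_t$ is uneven. We now bound $\Gamma$ in three ways.

  \smallskip\noindent\emph{First bound.}
  The steps of~$J_i^+$ form a useful run~$r_i$ from a head, and
  $\sum_i\nu(r_i)\ge R$ by the last remark. Let $\psi(u)$ be $1$ plus the
  sum of $k^{(g(r)+\eta\nu(r))/2}$ over the useful runs~$r$ with input~$u$
  that start from a head. Lemmas \ref{lem:loss} and~\ref{lem:normal} give
  $\sum_ig(r_i)+\eta R\le O(N\log L)$. The other steps of the
  intervals~$J_i$ number at most $n-P$, and each has gain at most~$1$. Hence
  \begin{equation}\label{eq:one}
    \Gamma\le n-P-\eta R+O(N\log L).
  \end{equation}

  \smallskip\noindent\emph{Second bound.}
  Let $\alpha_i\in Z^*$ list, in order, the symbols buried by the pushes
  of~$S_i$. These are exactly the symbols of the stack that are buried when
  $J_i$ begins and are uncovered during~$J_i$. So the steps of~$J_i$ form a
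  useful run from $\alpha_iX$ for some head~$X$. Let
  $\omega\colon Z^*\to[0,1]$ be any function of sum at most~$2$. Let
  $\psi(u)$ be $1$ plus the sum of $\omega(\alpha)k^{g(r)}$ over all
  words~$\alpha$, heads~$X$ and useful runs~$r$ from $\alpha X$ with
  input~$u$. Lemmas \ref{lem:kraft} and~\ref{lem:normal} give
  \begin{equation}\label{eq:weight}
    \Gamma\le-\sum_{i=1}^N\log_k\omega(\alpha_i)+O(N\log L).
  \end{equation}
  With $\omega(\alpha)=(2s)^{-|\alpha|}$ and $\kappa=\log_k(2s)$, this reads
  \begin{equation}\label{eq:two}
    \Gamma\le\kappa R+O(N\log L).
  \end{equation}

  \smallskip\noindent\emph{Third bound.}
  We now describe $\alpha_i$ by the input that produced it. A \emph{piece}
  is a run from a head, of length between $1$ and~$L$, that ends with a
  non-empty stack. It \emph{spells} this stack without its top symbol. Give
  a piece~$r$ the weight $k^{-|r|}/(2qsL)$, so that all pieces together
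  weigh at most~$1/2$. A list of pieces spells the concatenation of their
  words, and its weight is the product of their weights. All lists together
  weigh at most~$2$. So \eqref{eq:weight} applies when $\omega(\alpha)$ is
  the largest weight of a list that spells~$\alpha$, or $0$ if there is
  none.

  Whenever $S_i\cap J_j$ is non-empty, let $I_{j,i}=[t',t'']$ be the
  smallest interval that contains it. Then $I_{j,i}\subseteq J_j^+$, and its
  steps form a piece. If a push $t\in I_{j,i}$ satisfies $f(t)>t''$, nesting
  gives $f(t'')\le f(t)\le f(t')$, so $t\in S_i$. This has two consequences.
  First, the piece spells the symbols buried by $S_i\cap J_j$. So $\alpha_i$
  is spelled by the list of the pieces~$I_{j,i}$, ordered by~$j$. Second,
  $I_{j,i}$ contains no endpoint of~$I_{j,i'}$ for $i'\ne i$. So all these
  intervals are disjoint, and their total length is at most~$P$.

  There are at most $2N$ such intervals. Indeed, suppose that $I_{j,i}$
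  exists and that $j$ is not the least such index for~$i$. Then some
  $t\in S_i$ precedes~$J_j$, and each push $t'\in J_j$ satisfies
  $f(t')<f(t)$. So $i$ is the greatest index for which $I_{j,i}$ exists. It
  follows that $\prod_i\omega(\alpha_i)\ge k^{-P}(2qsL)^{-2N}$, and
  \begin{equation}\label{eq:three}
    \Gamma\le P+O(N\log L).
  \end{equation}

  \smallskip
  Let $\mu=\eta/\kappa=k^{-3K}/(64K\ln(2s))$, which is less than~$1$. Adding
  \eqref{eq:one}, \eqref{eq:three} and $\mu$ times~\eqref{eq:two} eliminates
  $P$ and~$R$, and gives $(2+\mu)\Gamma\le n+O(N\log L)$. The compression
  ratio can be computed along the multiples of~$L$. Letting $N$ and then $L$
  tend to infinity, we obtain
  \[
    \rho_\cT(x)\ge1-\frac1{2+\mu}\ge\frac12+\frac\mu6 .
  \]
  Finally $\ln(2s)\le K$ and $K\ge4$, so $384K\ln(2s)\le2^{4K}$ and
  $\mu/6\ge k^{-7K}$.
\end{proof}

\subsection{One number for all bases}

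The number~$\xi$ is obtained by appending palindromes in a base that changes
from time to time, while exponential sums are kept small in all bases. This
general scheme goes back to Schmidt~\cite{Schmidt62}. The difficulty is that
the second half of a palindrome leaves no freedom of choice. We deal with it
through the product formula for exponential sums over palindromes. This
formula, and the role of the factor $b^2-1$, appear in the work of Banks,
Hart and Sakata on palindromes in residue classes~\cite{BHS04}.

Let $e(t)=\exp(2\pi\mathrm{i}t)$ and let $\|t\|$ be the distance from~$t$ to
the nearest integer. We use two classical facts, for which we refer
to~\cite[Chap.~1]{KuipersNiederreiter74}. A number~$\xi$ is normal to
base~$c$ if and only if $\sum_{j<J}e(hc^j\xi)=o(J)$ for each integer
$h\ge1$. The orbits of an irrational rotation of the circle are
equidistributed, uniformly in the starting point.

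Let $b,c\ge2$, $h,n\ge1$, $p\ge0$ and~$a$ be integers. For
$w\in\{0,\dots,b-1\}^n$, set
\[
  y(w)=b^{-p}\Bigl(a+\sum_{i=1}^nw[i]\,(b^{-i}+b^{i-2n-1})\Bigr),\qquad
  \sigma_{c,h}(w)=\Bigl|\frac1{\#E}\sum_{j\in E}e(hc^jy(w))\Bigr|^2,
\]
where $E=\{j\ge0:b^p\le c^j<b^{p+2n}\}$, and $\sigma_{c,h}(w)=0$ if $E$ is
empty. The digits of $y(w)$ in base~$b$ at positions $p+1,\dots,p+2n$ form
the palindrome~$w\widetilde w$. Note that $\#E$ differs from $2n\log_cb$ by
at most~$1$. Let $V_{b,c,h}(n)$ be the supremum, over $p$ and~$a$, of the
mean of $\sigma_{c,h}(w)$ over all~$w$.

\begin{lem}\label{lem:fourier}
  For fixed $b$, $c$ and~$h$, $V_{b,c,h}(n)$ tends to~$0$ as $n\to\infty$.
\end{lem}
\begin{proof}
  All estimates below are uniform in $p$ and~$a$. Let
  $\phi(\theta)=\frac1b\bigl|\sum_{0\le u<b}e(u\theta)\bigr|$. For a real
  number~$t$, let $\theta_i=t(b^{-i}+b^{i-2n-1})$ for $1\le i\le2n$, so that
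  $\theta_i=\theta_{2n+1-i}$, and let
  $\Phi(t)=\prod_{i=1}^n\phi(\theta_i)$. Let $t_j=hc^jb^{-p}$, which lies in
  $[h,hb^{2n})$ for $j\in E$. Expand the square and use the independence of
  the digits of~$w$. The mean of~$\sigma_{c,h}$ is then at most the mean of
  $\Phi(t_j-t_{j'})$ over all $(j,j')\in E^2$. There are two cases.

  Suppose first that $\log_bc$ is rational, so that $b$ and~$c$ are powers
  of one integer. For $j\in E$, the number $t_j/h$ is a power of that
  integer as well. Let $i_j\ge1$ be the least~$i$ such that $t_jb^{-i}$ is
  not an integer. Then $\log_b(t_j/h)<i_j\le\log_bt_j+1$, and
  \[
    \phi(t_jb^{-i_j})=0,\qquad
    \|t_jb^{-i}\|\le hb^{-|i-i_j|}\quad\text{for all } i.
  \]
  Each value is taken by~$i_j$ for $O(1)$ indices~$j$. So, for all pairs
  $(j,j')$ but $O(n^{3/2})$, we have $i_j\le2n$ and the three numbers $i_j$,
  $i_{j'}$ and $2n+1-i_j$ are at mutual distance at least~$\sqrt n$. For
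  such a pair, take $t=t_j-t_{j'}$ and $i=i_j$. Then
  $\|\theta_i-t_jb^{-i_j}\|\le3hb^{-\sqrt n}$, so
  $\Phi(t)\le\phi(\theta_i)=o(1)$. This settles the first case.

  Suppose now that $\log_bc$ is irrational. Let $\kappa<1$ be the maximum of
  $\phi(\theta)$ for $\|\theta\|\ge1/(4b+4)$. For $2\le i\le2n$, we have
  \[
    b\,\theta_{i-1}-\theta_i=(b^2-1)\,t\,b^{-i}.
  \]
  So $\|(b^2-1)tb^{-i}\|\ge1/4$ implies
  $\phi(\theta_{i-1})\phi(\theta_i)\le\kappa$. If this happens for $m$
  indices~$i$, then $\Phi(t)^4=\prod_{i=1}^{2n}\phi(\theta_i)^2\le\kappa^m$.

  Fix $m\ge1$. Let $\Omega$ be the set of all $\zeta\in[0,1)$ such that
  $\|b^{\zeta+r}\|\ge1/3$ for at least $m$ integers $r\in[0,R]$. It is a
  finite union of intervals. Since $b^\zeta$ is normal to base~$b$ for
  almost all~$\zeta$, we can fix $R$ so that $\Omega$ has measure greater
  than $1-1/m$. Write $(b^2-1)t_j=b^{\ell_j+\zeta_j}$ with $\ell_j$ an
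  integer and $\zeta_j\in[0,1)$. The numbers~$\zeta_j$ follow an orbit of
  the rotation by $\log_bc$. So for large~$n$, the proportion of $j\in E$
  with $\zeta_j\notin\Omega$ is at most~$1/m$. Moreover
  $R+2\le\ell_j\le2n$ for all $j\in E$ but~$O(1)$.

  Let $j$ satisfy these inequalities and $\zeta_j\in\Omega$. Let $j'<j$ be
  such that $b^{R+1}c^{j'-j}\le1/12$, which excludes $O(1)$ values of~$j'$.
  For $t=t_j-t_{j'}$ and $i=\ell_j-r$ with $0\le r\le R$, the number
  \[
    (b^2-1)\,t\,b^{-i}=b^{\zeta_j+r}(1-c^{j'-j})
  \]
  is within $1/12$ of $b^{\zeta_j+r}$. Hence $\Phi(t)\le\kappa^{m/4}$. As
  $\Phi(-t)=\Phi(t)$, we get
  $\limsup_nV_{b,c,h}(n)\le2/m+\kappa^{m/4}$, and $m$ is arbitrary.
\end{proof}

\begin{lem}\label{lem:output}
  Let $b=k^m$. Consider a word of $N$ digits in base~$b$ that is a
  concatenation of palindromes of even length and of $H$ other digits.
  Suppose that it has $D$ pairs of equal consecutive digits. On this word,
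  $\cS_{k,m}$ writes at most $(m+1)\bigl((N+H)/2+N/b+D\bigr)$ symbols.
\end{lem}
\begin{proof}
  The stack never holds two equal adjacent digits, so reading the same digit
  twice leaves it unchanged. By induction, so does reading a palindrome of
  even length, as observed in~\cite{CartonPerifel24}. The final stack thus
  holds at most $H$ digits, and there are at most $(N+H)/2$ pushes. A series
  of pops begins just after a push, hence at a pair of equal consecutive
  digits. So there are at most $D$ series and at most $N/b+D$ packets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:absolute}]
  Let $V_b(n)=\sum_{c\ge2,\,h\ge1}2^{-c-h}V_{b,c,h}(n)$. For each~$b$, it
  tends to~$0$ by Lemma~\ref{lem:fourier} and dominated convergence.

  We first choose the bases and the scales. Let $\beta_1,\beta_2,\dots$ list
  the integers greater than~$1$, each of them infinitely often. We define
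  integers $1=n_1<n_2<\cdots$ and set $b_n=\beta_r$ for $n_r\le n<n_{r+1}$.
  Let $\delta_0=1$, let $p_n$ be the least integer with
  $b_n^{-p_n}\le\delta_{n-1}/3$, and let $\delta_n=b_n^{-p_n-2n}$. Once
  $n_1,\dots,n_r$ are chosen, $p_{n_r}$ is determined, and we take $n_{r+1}$
  so large that
  \[
    n_{r+1}\ge\max(2n_r,\,p_{n_r},\,\beta_{r+1})\qquad\text{and}\qquad
    V_{\beta_{r+1}}(n)\le1/r\quad\text{for all } n\ge n_{r+1}.
  \]
  Then $V_{b_n}(n)$ tends to~$0$, and $b_n\le n$ for $n\ge n_2$.

  Next we define closed intervals~$I_n$ of length~$\delta_n$, starting from
  $I_0=[0,1]$. Write $b=b_n$ and $p=p_n$. The interior of~$I_{n-1}$ contains
  $[ab^{-p},(a+1)b^{-p}]$ for some integer~$a$. For these values of $b$, $p$
  and~$a$, Markov's inequality provides a word~$w_n$ of length~$n$ that has
  at most $3n/b$ pairs of equal consecutive digits and satisfies
  \begin{equation}\label{eq:choice}
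    \sum_{c\ge2,\,h\ge1}2^{-c-h}\sigma_{c,h}(w_n)\le3V_b(n).
  \end{equation}
  Indeed, each condition fails for at most a third of the words. Let
  $I_n=[y(w_n),y(w_n)+\delta_n]$, and let $\xi$ be the point common to all
  these intervals. It lies in the interior of each of them. So its digits in
  base~$b_n$ at positions $p_n+1,\dots,p_n+2n$ form the
  word~$w_n\widetilde w_n$.

  We check that $\xi$ is absolutely normal. Fix $c$ and~$h$, and let $E_n$
  be the set~$E$ used for~$I_n$. Replacing $y(w_n)$ by~$\xi$ changes the
  exponential sum over~$E_n$ by at most
  $2\pi h\delta_n\sum_{j\in E_n}c^j\le4\pi h$. Together
  with~\eqref{eq:choice}, this gives $\sum_{j\in E_n}e(hc^j\xi)=o(\#E_n)$.
  The sets~$E_n$ are disjoint intervals of integers, in increasing order,
  and $2n\log_c2-1\le\#E_n=O(n\log n)$. Since
  $b_n^{p_n}<3b_n/\delta_{n-1}$, there are $O(\log n)$ integers between
  $E_{n-1}$ and~$E_n$. The gaps and a last incomplete interval are therefore
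  negligible, and $\sum_{j<J}e(hc^j\xi)=o(J)$.

  Finally, fix $k$ and~$m$, and let $b=k^m$. Take any of the infinitely
  many~$r$ with $\beta_r=b$, and let $n=n_{r+1}-1$ and $N=p_n+2n$. The first
  $N$ digits of~$\xi$ in base~$b$ contain the palindromes
  $w_i\widetilde w_i$ for $n_r\le i\le n$, so $N\ge n^2/2$. The first
  palindrome is preceded by $p_{n_r}\le n+1$ digits, and two successive ones
  are separated by at most two digits. Lemma~\ref{lem:output} thus applies
  with $H=O(n)$ and $D\le3N/b+O(n)$. On the first $mN$ symbols of~$x_k$, the
  transducer~$\cS_{k,m}$ writes at most $(m+1)(1/2+4/b+o(1))N$ symbols,
  which is the required bound.
\end{proof}

\begin{thebibliography}{AMMP08}

\bibitem[AMMP08]{AMMP08}
P.~Albert, E.~Mayordomo, Ph.~Moser, and S.~Perifel.
Pushdown compression. In \emph{STACS}, 2008. arXiv:0709.2346.

\bibitem[BC18]{BecherCarton18}
V.~Becher and O.~Carton. Normal numbers and computer science. In
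\emph{Sequences, Groups, and Number Theory}, pages 233--269.
Birkh\"auser, 2018.

\bibitem[BCH15]{BecherCartonHeiber15}
V.~Becher, O.~Carton, and P.~A. Heiber. Normality and automata.
\emph{J. Comput. System Sci.}, 81:1592--1613, 2015.

\bibitem[BH13]{BecherHeiber13}
V.~Becher and P.~A. Heiber. Normal numbers and finite automata.
\emph{Theoret. Comput. Sci.}, 477:109--116, 2013.

\bibitem[BHS04]{BHS04}
W.~D. Banks, D.~N. Hart, and M.~Sakata. Almost all palindromes are
composite. \emph{Math. Res. Lett.}, 11:853--868, 2004.

\bibitem[Bor09]{Borel09}
\'E.~Borel. Les probabilit\'es d\'enombrables et leurs applications
arithm\'etiques. \emph{Rend. Circ. Mat. Palermo}, 27:247--271, 1909.

\bibitem[CFBM26]{CFBM26}
S.~Cifuentes, S.~Figueira, A.~Bendersky, and M.~Moroni. Probabilistic,
quantum, and counter automata cannot beat deterministic automata at
predicting sequences. arXiv:2612.03834, 2026.

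\bibitem[CH15]{CartonHeiber15}
O.~Carton and P.~A. Heiber. Normality and two-way automata.
\emph{Inform. and Comput.}, 241:264--276, 2015.

\bibitem[CP24]{CartonPerifel24}
O.~Carton and S.~Perifel. Deterministic pushdown automata can compress some
normal sequences. \emph{Log. Methods Comput. Sci.}, 20(3):15:1--15:8, 2024.

\bibitem[DLLM04]{Dai04}
J.~Dai, J.~Lathrop, J.~Lutz, and E.~Mayordomo. Finite-state dimension.
\emph{Theoret. Comput. Sci.}, 310:1--33, 2004.

\bibitem[DN07]{DotyNichols07}
D.~Doty and J.~Nichols. Pushdown dimension.
\emph{Theoret. Comput. Sci.}, 381:105--123, 2007.

\bibitem[Kak48]{Kakutani48}
S.~Kakutani. On equivalence of infinite product measures.
\emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[KN74]{KuipersNiederreiter74}
L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}.
Wiley, 1974.

\bibitem[Sch62]{Schmidt62}
W.~M. Schmidt. \"Uber die Normalit\"at von Zahlen zu verschiedenen Basen.
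\emph{Acta Arith.}, 7:299--309, 1962.

\bibitem[SS72]{SchnorrStimm72}
C.~P. Schnorr and H.~Stimm. Endliche Automaten und Zufallsfolgen.
\emph{Acta Inform.}, 1:345--359, 1972.

\bibitem[ZL78]{ZivLempel78}
J.~Ziv and A.~Lempel. Compression of individual sequences via variable-rate
coding. \emph{IEEE Trans. Inform. Theory}, 24:530--536, 1978.

\end{thebibliography}

\end{document}
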